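# Free Leftovers for Pareto Dominance: A Sharp Asymptotic 1 − 1/e Law for Multiobjective Optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** No Free Lunch (NFL) theorems make all algorithms equal under absolute performance metrics. Corne and Knowles showed that comparative metrics can escape this conclusion, using a metric built for the purpose. We determine what happens under Pareto dominance itself. Fix $k\ge2$ objectives, and let the budget $m$ tend to infinity while remaining negligible beside the size of the objective space and at most half the size of the search space. The largest proportion of all problems on which one algorithm's approximation set is better than another's, in the Pareto sense, then tends to exactly $1-1/e$. This can be achieved while the opposite outcome has vanishing proportion. With one objective the proportion never exceeds $1/2$. In the same multiobjective regime, on search spaces of at least $m^2$ points, *every* deterministic algorithm has a companion which beats it in both hypervolume and coverage on almost all problems. Finally, for sufficiently large budgets, we show that an antisymmetric metric on approximation sets obeys NFL if and only if it is a difference of absolute scores.

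## 1 Introduction

The NFL theorem [16] says that all non-revisiting black-box algorithms have the same distribution of results over the space of all problems. It is often paraphrased by saying that an algorithm must lose to a rival as often as it wins. The theorem does not say this, since it concerns each algorithm separately and is silent about which results occur together on the same problem.

The distinction matters especially in multiobjective optimisation, where the result of a run is a set of trade-offs and such sets are routinely compared in pairs. Corne and Knowles [4] proved a 'Free Leftovers' theorem for this situation: over a permutation space, every algorithm beats some other algorithm according to some well-behaved comparative metric. Their metric rewards one particular pair of samples, and is unrelated to the quality of the solutions found. They asked which families of metrics admit such an advantage. Behind this lies a basic question. Can one optimiser return a better approximation set than another on *most* problems, in a sense that no choice of preferences could reverse?

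With a single objective it cannot. With two or more objectives we show that it can, and we find the exact asymptotic limit. Throughout, algorithms have equal budgets and retain every nondominated vector they find. Our results are as follows.

- For fixed $k\ge2$, and a growing budget which is negligible beside the objective space and at most half the search space, the greatest proportion of problems on which one algorithm Pareto-outperforms another tends to $1-1/e\approx0.632$ (Theorems 3 and 4). The same law holds below a prescribed Pareto front, provided the approximation sets grow, but more slowly than the budget.
- Over the complete problem space, in the same regime and with at least $m^2$ search points, every deterministic algorithm is beaten by some companion on a proportion $1-o(1)$ of problems, in hypervolume and coverage simultaneously (Theorem 5).
- If the budget exceeds the size of the largest possible approximation set by at least three, the only well-behaved metrics on approximation sets which obey NFL are differences of absolute metrics (Theorem 1).

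Section 2 reviews related work and section 3 fixes notation. Section 4 characterises the metrics which obey NFL. Section 5 proves the upper limits on outperformance, and section 6 constructs algorithms which attain the multiobjective limit. Section 7 treats hypervolume and coverage, and we conclude in section 8.

## 2 About NFL and Head-to-Head Comparison

Relevant earlier work falls into two strands. The first asks where NFL holds for absolute performance. Schumacher, Vose and Whitley [13] showed that it holds over a set of problems exactly when the set is closed under permutation. Corne and Knowles [4] established it for multiobjective spaces and for the problems sharing a given Pareto front, and Service [14] gave a further multiobjective version. Bounded archives can produce differences between optimisers [5]. That mechanism plays no part here, since our archives are unbounded. McDermott [11] gives a survey.

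The second strand concerns the joint behaviour of two algorithms. Wolpert and Macready [16] exhibited 'minimax distinctions' in a small example, and Wolpert [15] later listed such head-to-head behaviour among the underexplored parts of the theory. The Free Leftovers theorem [4] is the closest predecessor of this paper. These results show that an asymmetry exists, but do not determine its extent under the accepted ways of comparing approximation sets [8, 17, 18]. The difference between performing well and beating an opponent has also been studied, for other tasks, under the name of dueling algorithms [10].

Some ingredients of our constructions have ancestors elsewhere. In section 6, two algorithms must coordinate the values which they do *not* see, much as in Levine's hat puzzle [3]. They use a chain of overlapping states of knowledge resembling Rubinstein's electronic mail game [12], and each selects the first acceptable item in a shared list, as in min-wise sampling [2]. Section 7 adapts the statistical idea of sampling until a desired conclusion appears [1].

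## 3 Preliminaries and Notation

Let $X$ be a finite search space and let $Y=\{1,\dots,q\}$. We maximise $k$ objectives. For $y,z\in Y^k$ we write $z\preceq y$, and say that $y$ *weakly dominates* $z$, if $z_i\le y_i$ for all $i$. A *region* is a nonempty subset of $Y^k$ which contains everything weakly dominated by its members. We write $A^*$ for the set of maximal elements of a region $A$, and $A+y$ for the smallest region containing $A$ and $y$.

Fix a region $Q$. Our problem space consists of all functions $f:X\to Q$. Probabilities refer to a uniformly chosen $f$, so they are proportions of problems. The choice $Q=Y^k$ gives the *complete space*. Other choices give the problems lying below a prescribed front $Q^*$.

An algorithm maps the sample seen so far to an unvisited point of $X$. Algorithms are deterministic and make $m$ evaluations, and they may depend on $m$, $X$ and $Q$. **We assume throughout that $|X|\ge2m$.**

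When algorithms $a$ and $b$ are run on the same problem, $A$ and $B$ denote the regions weakly dominated by their respective samples. Their approximation sets are $A^*$ and $B^*$. We say that $b$ *outperforms* $a$ if
$$A\subsetneq B .$$
That is, $b$ matches or improves on every vector found by $a$, and $a$ does not do the same for $b$. This is weak outperformance in [8] and the relation 'better' in [18].

A *comparative metric* is a real function $\Psi(A,B)$ of two regions contained in $Q$, or equivalently of two approximation sets. Following [4], it is *well-behaved* if $\Psi(A,B)=-\Psi(B,A)$. It *obeys NFL* if $\mathbb E\,\Psi(A,B)=0$ for all algorithms $a,b$.

A *draw* is a uniform element of $Q$. We repeatedly use the familiar observation [6] that $f$ can be generated as it is queried. Thus the values at successive previously unqueried points are independent draws, however those points are chosen.

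For a region $A\subseteq Q$ put
$$p(A)=1-|A|/|Q|,$$
the probability that a draw enlarges $A$. Let $C_n$ be the region generated by $n$ independent draws, and define
$$\rho=\mathbb E\,p(C_{m-1}),\qquad h=m\rho .$$
For every algorithm, $h$ is the expected number of its evaluations which are not weakly dominated by another of its evaluations. Apart from repeated vectors, this is the expected size of its approximation set.

In asymptotic statements $k$ is fixed and $m\to\infty$, while $q$, $Q$ and $X$ depend on $m$. We call such a sequence of spaces **regular** if
$$|Q|/m\to\infty,\qquad h\to\infty,\qquad h/m\to0 .$$
Lemma 3 will show that, for complete spaces with $k\ge2$, the first condition implies the other two.

## 4 Which Comparative Metrics Obey NFL?

A difference of absolute scores obeys NFL, because $A$ and $B$ have the same distribution. We show that for large budgets there are no other examples. The idea is to alter each of two algorithms on a single history, and then isolate the problems on which both alterations take effect. Let $\omega$ be the largest size of a set of pairwise incomparable vectors in $Q$.

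**Theorem 1.** Let $m\ge\omega+3$. A well-behaved comparative metric $\Psi$ obeys NFL at budget $m$ if and only if there is a function $\Phi$ such that $\Psi(A,B)=\Phi(A)-\Phi(B)$ for all regions $A,B\subseteq Q$.

**Proof of Theorem 1:**
Suppose that $\Psi$ obeys NFL. Fix regions $A,B$ and a vector $y\in B$, and let $\bot=(1,\dots,1)$. Choose a list $s$ of $m-1$ vectors which generates $A$ and includes $\bot$. Choose a list $s'$ of $m-1$ vectors which generates $B$ and includes $\bot$ and $y$. Choose disjoint lists $P,P'$ of $m-1$ search points each, and one further point $x$. Define four algorithms.

- Algorithm $a_0$ visits $P$, and then a point of $P'$ at whose position $s'$ has $\bot$.
- Algorithm $a_1$ does the same unless it sees $s$ on $P$. In that case its last visit is to a point of $P'$ at whose position $s'$ has $y$.
- Algorithm $b_0$ visits $P'$, and then a point of $P$ at whose position $s$ has $\bot$.
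- Algorithm $b_1$ does the same unless it sees $s'$ on $P'$. In that case its last visit is to $x$.

Let $\Psi_{ij}$ be the result of comparing $a_i$ with $b_j$. The quantity $\Psi_{11}-\Psi_{01}-\Psi_{10}+\Psi_{00}$ has mean zero. It vanishes unless $f$ equals $s$ on $P$ and $s'$ on $P'$. Conditioning on this event, and writing $H(B)=\Psi(A+y,B)-\Psi(A,B)$, we obtain
$$H(B)=\frac1{|Q|}\sum_{z\in Q}H(B+z).$$
For fixed $A$ and $y$, this holds for every region $B$ containing $y$. If $B\ne Q$, it expresses $H(B)$ as an average of values of $H$ on strictly larger regions. Downward induction therefore gives $H(B)=H(Q)$.

Put $\Phi(A)=\Psi(A,Q)$ and $\Delta(A,B)=\Psi(A,B)-\Phi(A)+\Phi(B)$. We have shown that $\Delta(A+y,B)=\Delta(A,B)$ whenever $y\in B$. By antisymmetry, the corresponding statement holds for the second argument. Hence
$$\Delta(A,B)=\Delta(A\cup B,B)=\Delta(A\cup B,A\cup B)=0 .$$
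The converse was noted above. ∎

At these budgets, then, any well-behaved metric which is more than a difference of scores gives some algorithm an advantage. We now ask how large the advantage can be.

## 5 Limits on Pareto Outperformance

With one objective, the popular reading of NFL is partly correct.

**Theorem 2.** If $k=1$, then $\Pr(A\subsetneq B)\le1/2$ for all algorithms $a,b$. Some pair attains at least $(1-m/|Q|)/2$.

**Proof of Theorem 2:**
Run $a$ and then $b$. Extend the values at points visited only by $b$ to a list of $m$ independent draws. If $b$ outperforms $a$, the maximum of this list exceeds the maximum of the $m$ values seen by $a$. By symmetry, this has probability at most $1/2$.

If the algorithms enumerate disjoint sets, they win equally often and tie with probability at most $m/|Q|$. ∎

For several objectives we need to know that the chance of an improvement is stable over short stretches of a run, and that the improvements made in such a stretch seldom dominate each other. Write
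$$u(z)=|\{y\in Q:z\preceq y\}|,\qquad D(t)=|\{z\in Q:u(z)\le t\}|,\qquad R=|Q|/m .$$

**Lemma 1.** For every region $Q$ and every $t\ge1$, we have $D(2t)\le(2k+1)D(t)$.

**Proof of Lemma 1:**
We map each $z$ with $u(z)\le2t$ to some $z'$ with $u(z')\le t$. If $z$ is maximal, take $z'=z$. Otherwise choose a unit vector $e_i$ with $z+e_i\in Q$. Let $j\ge2$ be the number of points $z,z+e_i,z+2e_i,\dots$ lying in $Q$, and put $z'=z+\lceil j/2\rceil e_i$.

The vectors counted by $u(z)$ fall into $j$ slices according to their $i$th coordinate. The slices have nonincreasing sizes, and $u(z')$ counts the last $\lfloor j/2\rfloor$ of them. So $u(z')\le u(z)/2$. Since $z'$ and $i$ determine $\lfloor j/2\rfloor$, each $z'$ has at most $2k+1$ preimages. ∎

**Lemma 2.** Suppose that $m\to\infty$ and $R\to\infty$.

(a) There is a constant $c$, depending only on $k$, such that for large $m$
$$\frac{D(R)}{c|Q|}\le\rho\le\frac{cD(R)}{|Q|},\qquad \sum_{z\in Q}u(z)e^{-u(z)/(2R)}\le\frac{c\rho|Q|^2}{m}.\tag{1}$$

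(b) For each $\varepsilon>0$ there is $\delta>0$ such that, for large $m$ and every $n\in[m/2,2m]$,
$$\Pr\big(\delta\rho\le p(C_n)\le\rho/\delta\big)\ge1-\varepsilon .\tag{2}$$

**Proof of Lemma 2:**
Split $Q$ according to whether $u(z)\le R$ or $2^{j-1}R<u(z)\le2^jR$ for some $j\ge1$. Lemma 1 gives
$$\sum_z\Big(1+\frac{u(z)}R\Big)e^{-u(z)/(2R)}\le D(R)\Big(2+\sum_{j\ge1}(2k+1)^j(1+2^j)e^{-2^{j-2}}\Big)=O(D(R)).$$
For $n\ge m/2$ we have $\Pr(z\notin C_n)=(1-u(z)/|Q|)^n\le e^{-u(z)/(2R)}$. Hence $\mathbb E\,p(C_n)=O(D(R)/|Q|)$.

Next fix $\eta\in(0,1)$. For $n\le2m$, each vector counted by $D(\eta R)$ lies in $C_n$ with probability at most $2\eta$. By Markov's inequality, with probability at least $1-4\eta$,
$$p(C_n)\ge\frac{D(\eta R)}{2|Q|}\ge(2k+1)^{-\lceil\log_2(1/\eta)\rceil}\frac{D(R)}{2|Q|}.$$
The last step uses Lemma 1, and is valid once $\eta R\ge1$.

Taking $n=m-1$ and $\eta=1/8$ gives both bounds on $\rho$, and the first display then gives the rest of (1). Taking $\eta=\varepsilon/8$, and using Markov's inequality for the upper tail, gives (2). ∎

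If $z,y$ are two further independent draws and $n\ge m/2$, then (1) yields
$$\Pr(z\notin C_n\text{ and }z\preceq y)\le c\rho/m .\tag{3}$$
Call a further draw *novel* if it lies outside $C_n$. Call a list of further draws *separated* if no novel entry is weakly dominated by another entry. By (3) and a union bound over pairs, in a regular sequence
$$\text{a list of }O(1/\rho)\text{ further draws is separated with probability }1-O(1/h).\tag{4}$$
Such a list is short, since $1/\rho=m/h=o(m)$.

**Lemma 3.** If $k\ge2$, $m\to\infty$ and $q^k/m\to\infty$, then the complete spaces $Q=Y^k$ form a regular sequence.

**Proof of Lemma 3:**
In the coordinates $\zeta_i=q+1-z_i$ we have $u(z)=\zeta_1\cdots\zeta_k$. Put $s=R^{1/k}$, so that $s\to\infty$ and $q/s=m^{1/k}\to\infty$. If $u(z)\le R$, some $\zeta_i$ is at most $s$. Thus $D(R)/|Q|\le ks/q\to0$, and $h/m\to0$ by (1).

For each fixed $j\ge1$, consider the box
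$$2^{j-1}s<\zeta_1\le2^js,\qquad\zeta_2\le2^{-j}s,\qquad\zeta_3,\dots,\zeta_k\le s .$$
It contains $(1/2+o(1))R$ vectors of $Q$, all with $u(z)\le R$. These boxes are disjoint, so $D(R)/R\to\infty$. By (1), $h\to\infty$. ∎

Other fronts can be checked in the same way. For example, for the linear front $Q=\{z\in Y^2:z_1+z_2\le q+1\}$ with $q^2/m\to\infty$, the quantity $D(R)$ has order $q\sqrt R$. So $h$ has order $\sqrt m$, and the sequence is regular.

We can now explain the upper limit. Since the budgets are equal, each algorithm visits the same number $N$ of points which the other misses. For $b$ to outperform $a$, the number $N$ must be large enough for $b$ to find an improvement, yet small enough for $a$ to find none. Although $N$ may depend on the problem in a complicated way, it is a stopping time in each of the two orders in which the algorithms can be run.

**Theorem 3.** In a regular sequence of spaces, uniformly over all pairs of algorithms,
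$$\Pr(A\subsetneq B)\le1-1/e+o(1).$$

**Proof of Theorem 3:**
Let $W$ be the event $A\subsetneq B$, and let $N\le m$ be as above.

*First run $b$, then $a$.* Supply the values at the new points visited by $a$ from a sequence of independent draws $y'_1,y'_2,\dots$. Conditional on the sample of $b$, the number $N$ of draws used is a bounded stopping time, and
$$(1-p(B))^{-j}\,\mathbf 1\{y'_1,\dots,y'_j\in B\}$$
is a martingale of mean one. On $W$, all $N$ draws lie in $B$. Optional stopping and the inequality $(1-p)^{-1}\ge e^p$ give
$$\mathbb E\big[\mathbf 1_We^{Np(B)}\big]\le1 .\tag{5}$$

*Now run $a$, then $b$.* Supply the new values from an infinite sequence of independent draws $y_1,y_2,\dots$. Put $A_j=A+y_1+\dots+y_j$, which is distributed as $C_{m+j}$. Let $T$ be the first $j$ with $y_j\notin A$. Put $\xi=\min(1,Tp(A))$, taking $\xi=1$ if $p(A)=0$.

Given $A$, the time $T$ is geometric with parameter $p(A)$. By (2), this parameter tends to zero in probability and is positive with probability tending to one. Hence $\xi$ converges in distribution to $\min(1,Z)$, where $Z$ is exponential with mean one.

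Fix $\varepsilon\in(0,1)$, take $\delta$ from (2), and put $w=\lceil1/(\delta\rho)\rceil=o(m)$. Let $G$ be the event
$$p(A_m)\ge\delta\rho\quad\text{and}\quad p(A)-p(A_w)\le\varepsilon\delta\rho .$$
By (3), $\mathbb E[p(A)-p(A_w)]\le wc\rho/m=o(\rho)$. So $\Pr(G)\ge1-\varepsilon-o(1)$. On $G$ we have $p(A_w)\ge(1-\varepsilon)p(A)$.

On $W$ we have $B=A\cup B=A_N$ and $T\le N$. Suppose that $G$ also holds. If $N\ge w$, then $Np(B)\ge wp(A_m)\ge1$. If $N<w$, then $Np(B)\ge(1-\varepsilon)Tp(A)$. In both cases $Np(B)\ge(1-\varepsilon)\xi$. Therefore, at every outcome,
$$\mathbf 1_W\le\mathbf 1_We^{Np(B)-1}+\big(1-e^{(1-\varepsilon)\xi-1}\big)+\mathbf 1_{G^c}.$$
The distributions of the last two terms do not depend on the algorithms. Take expectations, apply (5), and let $m\to\infty$ and then $\varepsilon\to0$. This gives
$$\limsup_{m\to\infty}\ \max_{a,b}\Pr(W)\le\frac1e+\int_0^1(1-e^{t-1})e^{-t}\,dt=1-\frac1e.\qquad∎$$

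By conditioning on their random seeds, the upper bounds in Theorems 2 and 3 also hold for randomised algorithms.

## 6 Free Leftovers on a Majority of Problems

We now show that the limit in Theorem 3 is attained, and that the winner need almost never be outperformed in return.

**Theorem 4 (Majority Free Leftovers).** In every regular sequence of spaces there are algorithms $a,b$ such that
$$\Pr(A\subsetneq B)\to1-1/e\qquad\text{and}\qquad\Pr(B\subseteq A)\to0 .$$
Both can be chosen to follow any prescribed algorithm for their first $(1-o(1))m$ evaluations.

The heart of the proof is a game on random bits, in which a 1 stands for an improvement. Two readers must inspect equally many bits. We want the second to see every 1 seen by the first, and at least one more. Call a bit *private* to a reader if that reader alone inspects it.

**Lemma 4.** For every $\varepsilon>0$ there are $\theta\in(0,1)$, integers $M'\le M$, and deterministic adaptive readers $\alpha,\beta$, each always inspecting exactly $M'$ of $M$ bits, with the following properties. If the bits are independent and each equals 1 with probability $\theta$, then:

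(i) with probability at least $1-1/e-\varepsilon$, reader $\beta$ has a private 1 and reader $\alpha$ has none;

(ii) with probability at least $1-\varepsilon$, reader $\beta$ has a private 1.

**Proof of Lemma 4:**
Take positive integers $n,r$, and put $\theta=1/(n+1)$ and $\sigma=(1-\theta)^n$. A *block* consists of $r$ pairs of $n$-bit words $(P_1,P'_1),\dots,(P_r,P'_r)$. We distinguish three kinds of pair, shown in Table 1. A pair need not be of any of these kinds.

**Table 1:** Three kinds of pair $(P,P')$, with examples for $n=4$

| Kind | Condition | Example | Probability |
|---|---|---|---|
| empty | both words are zero | (0000, 0000) | $\sigma^2$ |
| open | $P$ is nonzero and $P'$ is zero | (0011, 0000) | $\sigma(1-\sigma)$ |
| closed | both are nonzero, and the last 1 of $P'$ is no later than the first 1 of $P$ | (0011, 1010) | $\sigma^2$ |

To verify the last probability, sum over the position $j$ of the first 1 in $P$ and use $n\theta=1-\theta$:
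$$\sum_{j=1}^n\theta(1-\theta)^{j-1}\big((1-\theta)^{n-j}-\sigma\big)=n\theta(1-\theta)^{n-1}-\sigma(1-\sigma)=\sigma^2 .$$

For $0\le i\le r$, a block has *type $V_i$* if its first $i$ pairs are closed and the rest are empty. For $1\le i\le r$, it has *type $U_i$* if its first $i-1$ pairs are closed, its $i$th is open, and the rest are empty. Call blocks of these types *special*. Since closed and empty pairs are equally likely, the probabilities of the types do not depend on $i$:
$$\Pr(V_i)=\sigma^{2r},\qquad\Pr(U_i)=\sigma^{2r-1}(1-\sigma).\tag{6}$$

Each reader has a test for a block. It either *accepts* the block with an index $i$, leaving exactly $n$ bits unread, or *rejects* it and reads it completely.

*The test of $\alpha$.* Read all the primed words. Let $i-1$ be the index of the last nonzero one, taking $i=1$ if all are zero. If $i>r$, reject. Otherwise read everything except $P_i$. Accept with index $i$ if all earlier pairs are closed and all later pairs are empty; otherwise reject. Thus $\alpha$ accepts with index $i$ precisely on types $V_{i-1}$ and $U_i$.

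*The test of $\beta$.* Read $P_r,P_{r-1},\dots$, each from left to right, until a 1 appears, and reject if none does. Suppose it appears at position $j$ of $P_i$. Read everything except the last $n-j$ bits of $P_i$ and the first $j$ bits of $P'_i$. Accept with index $i$ if all earlier pairs are closed, all later pairs are empty, and the last $n-j$ bits of $P'_i$ are zero; otherwise reject. Thus $\beta$ accepts with index $i$ precisely on types $U_i$ and $V_i$.

On a block of type $U_i$, both readers accept with index $i$. The bits private to $\beta$ are the first $j$ bits of $P_i$, which end in a 1. The bits private to $\alpha$ are the first $j$ bits of $P'_i$, which are all zero.

The whole string consists of $L$ blocks, $n$ spare bits, and two tails of $d$ bits each, numbered 0 and 1. Each reader tests the blocks in order. On first accepting a block, with index $i$ say, it reads all later blocks completely, together with the spare bits and tail $i\bmod2$. If it accepts no block, it reads tail 0 and leaves the spare bits unread. In every case exactly $n+d$ bits remain unread.

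For fixed $n$ and $r$, a special block exists with probability tending to one as $L\to\infty$. Both readers reject all blocks before the first special one. Given that it exists, (6) leaves three cases.

1. With probability $r(1-\sigma)/(r+\sigma)$, it has some type $U_i$. The readers then inspect the same bits outside this block, so $\beta$ has a private 1 and $\alpha$ has none.
2. With probability $2\sigma/(r+\sigma)$, it has type $V_0$ or $V_r$. We claim nothing in this case.
3. Otherwise it has type $V_i$ with $0<i<r$. The readers accept it with indices $i+1$ and $i$, and so read different tails. Then $\beta$ has a private 1 with probability at least $1-(1-\theta)^d$.

Since $\sigma\to1/e$ as $n\to\infty$, choosing $n$, then $r$, then $L$ and $d$ sufficiently large proves both claims. ∎

**Proof of Theorem 4:**
Fix $\varepsilon>0$. Take the readers from Lemma 4 and $\delta$ from (2). Put $\lambda=-\ln(1-\theta)$ and $w=\lceil M\lambda/(\delta\rho)\rceil=o(m)$.

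Both algorithms follow the prescribed algorithm for $m-w$ evaluations, obtaining the same region $C$. Put $p=p(C)$. If $p\notin[\delta\rho,\rho/\delta]$, which has probability at most $\varepsilon$, they finish arbitrarily.

Otherwise put $\ell=\lfloor\lambda/p\rfloor$. In a fixed ordering of $X$, divide the first $M\ell$ unvisited points into $M$ cells of $\ell$ points. The bit of a cell is 1 if some value in the cell lies outside $C$. Reading the bit means evaluating the whole cell. Algorithm $a$ simulates $\alpha$, and $b$ simulates $\beta$. Both then spend their remaining $w-M'\ell$ evaluations on the first unvisited points outside the cells.

The cells and these final points comprise at most $2w$ points, so they fit in $X$. They are determined by the initial sample, so their values are independent draws given that sample. In particular the bits are independent, and each equals 1 with probability $1-(1-p)^\ell$. This tends to $\theta$ uniformly, because $p\le\rho/\delta\to0$. Since $M$ is fixed, conclusions (i) and (ii) hold up to an error $o(1)$. By (4), the values at these at most $2w$ points are separated, except with probability $o(1)$.

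Suppose they are separated. If $\beta$ has a private 1, then $b$ finds a vector which lies outside $C$ and is not weakly dominated by any later value found by $a$. Hence $B\not\subseteq A$. If $\alpha$ has no private 1, then every value found by $a$ lies in $C$ or is also found by $b$. Hence $A\subseteq B$. It follows that
$$\Pr(A\subsetneq B)\ge1-1/e-2\varepsilon-o(1),\qquad\Pr(B\subseteq A)\le2\varepsilon+o(1).$$
Let $\varepsilon$ tend to zero sufficiently slowly with $m$, and apply Theorem 3. ∎

Passing one half has a useful consequence: the advantage survives however incomparable approximation sets are judged. Call a well-behaved metric a *Pareto-compliant verdict* if $|\Psi|\le1$ and $\Psi(B,A)=1$ whenever $A\subsetneq B$. Any rule which declares a win, draw or loss, and which respects outperformance, is an example.

**Corollary 1.** In a regular sequence, the algorithms of Theorem 4 satisfy $\mathbb E\,\Psi(B,A)\ge1-2/e-o(1)$ simultaneously for all Pareto-compliant verdicts $\Psi$.

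**Proof of Corollary 1:**
We have $\mathbb E\,\Psi(B,A)\ge2\Pr(A\subsetneq B)-1$. ∎

The law also applies to the fixed-front classes for which NFL was proved in [4].

**Corollary 2.** In a regular sequence with $|X|\ge2|Q|\ln|Q|$, Theorems 3 and 4 hold over the set of problems whose Pareto front is exactly $Q^*$.

**Proof of Corollary 2:**
These are the functions $X\to Q$ which take every value in $Q^*$. The remaining functions form a proportion at most $|Q|e^{-|X|/|Q|}\le1/|Q|\to0$. ∎

## 7 Hypervolume and Coverage

In Theorem 4 we designed both algorithms. For two standard metrics [17], we can beat an arbitrary given algorithm, and do so almost always.

Given positive weights $v(z)$, the *weighted hypervolume* is $I(A)=\sum_{z\in A}v(z)$. Unit weights give the usual hypervolume with the origin as reference point. The *coverage* of $A$ by $B$ is
$$\operatorname{Cov}(B,A)=|A^*\cap B|/|A^*| .$$
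For $k=1$, winning under either metric is the same as outperforming, so Theorem 2 limits the proportion of wins to one half.

**Theorem 5 (Free Leftovers Almost Everywhere).** Fix $k\ge2$ and let $Q=Y^k$. Suppose that $m\to\infty$, $q^k/m\to\infty$ and $|X|\ge m^2$. For every deterministic algorithm $a$ and every choice of positive weights, there is a deterministic algorithm $b$ such that
$$\Pr\big(I(B)>I(A)\ \text{ and }\ \operatorname{Cov}(B,A)>\operatorname{Cov}(A,B)\big)\ge1-o(1).$$
The error term is uniform in $a$ and in the weights.

The companion $b$ follows $a$ for most of the run. It then makes a detour, which it ends as soon as it has been unusually lucky, and resumes following $a$. It pays for the detour by omitting equally many of the final evaluations of $a$, which are unlikely to be as lucky.

We use Harris's inequality [9], in its form for independent real random variables [7]: two events which are both increasing in these variables satisfy $\Pr(E\cap E')\ge\Pr(E)\Pr(E')$.

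**Proof of Theorem 5:**
The sequence of spaces is regular by Lemma 3. Fix $\varepsilon\in(0,1)$, and choose $J$ with $(1-\varepsilon^2/4)^J\le\varepsilon$. Let $\pi(t)$ be the largest point probability of a Poisson variable of mean $t$. Since $\pi(t)\to0$ as $t\to\infty$, we may successively choose $t_1,\dots,t_J$ with
$$\pi(t_i)(1+t_1+\dots+t_{i-1})<\varepsilon/2 .\tag{7}$$
Take $\delta$ from (2), and put $w=\lceil(t_1+\dots+t_J)/(\delta\rho)\rceil=o(m)$.

*Step 1: the detour points.* Choose a list of $w$ distinct search points uniformly at random, independently of $f$. The run of $a$ meets this list with probability at most $mw/|X|=o(1)$.

We analyse an idealised experiment in which $a$ runs on $f$, while the detour receives independent draws at the listed points. Overwriting $f$ by these draws gives another uniformly distributed problem, independent of the list. The real experiment on that problem agrees with the idealised one whenever $a$ avoids the list. So the idealisation changes probabilities by $o(1)$. In the real experiment, if $b$ is ever directed to a visited point, it finishes arbitrarily. At the end we fix, by averaging, a list which does at least as well as a random list. This makes $b$ deterministic.

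*Step 2: the stopping rule.* Algorithm $b$ follows $a$ for $m-w$ evaluations, obtaining a region $C$. Put $p=p(C)$. If $p\notin[\delta\rho,\rho/\delta]$, it finishes arbitrarily. Otherwise, condition on the initial sample and set
$$\nu_i=\lfloor t_i/p\rfloor,\qquad n_i=\nu_1+\dots+\nu_i\le w,\qquad n_0=0 .$$
Give a vector $y$ two scores: its *gain* $I(C+y)-I(C)$, and its *novelty* $\mathbf 1\{y\notin C\}$. Both are zero on $C$ and positive elsewhere.

For either score, let $S_n$ be the total over the first $n$ of a sequence of independent draws. Define the threshold $\gamma_i$ as the least possible value of $S_{n_i}$ for which $\Pr(S_{n_i}>\gamma_i)\le\varepsilon$. Then $\Pr(S_{n_i}\ge\gamma_i)>\varepsilon$. We claim that for large $m$
$$\Pr(S_{\nu_i}>\gamma_i)\ge\varepsilon/2 .\tag{8}$$

Let $\eta_i$ be the largest point probability of $\operatorname{Bin}(\nu_i,p)$. By convolution, it also bounds the point probabilities of $\operatorname{Bin}(n_i,p)$. Condition on the sequence of positive scores, which is independent of the positions at which they occur. Then $S_n$ is a strictly increasing function of the number of positive terms among the first $n$. It follows that $\Pr(S_{n_i}=\gamma_i)\le\eta_i$.

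Also, if there are $j$ positive terms in positions $\nu_i+1,\dots,n_i$, then the event $S_{\nu_i}\le\gamma_i<S_{n_i}$ confines the number of earlier positive terms to at most $j$ values. The mean of $j$ is $n_{i-1}p$, so this event has probability at most $n_{i-1}p\,\eta_i$. Hence
$$\Pr(S_{\nu_i}>\gamma_i)\ge\varepsilon-\eta_i(1+n_{i-1}p).$$
Since $p\le\rho/\delta\to0$, Poisson approximation gives $\eta_i\to\pi(t_i)$ uniformly. Now (8) follows from (7).

Algorithm $b$ evaluates the listed points in batches of sizes $\nu_1,\dots,\nu_J$. It stops at the first batch $i$ whose total gain and total novelty both exceed their thresholds. It then resumes the run of $a$, ignoring the detour, for the remaining $w-n_i$ evaluations. If no batch qualifies, it finishes arbitrarily.

Both batch totals are nondecreasing functions of the individual gains. By (8) and Harris's inequality, each batch qualifies with probability at least $\varepsilon^2/4$. The batches are independent, so some batch qualifies with probability at least $1-\varepsilon$.

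When $b$ stops at batch $i$, its private evaluations are the $n_i$ evaluations of the detour. Those of $a$ are its last $n_i$ evaluations. The values seen by $a$ are independent of the detour, so each of its two private totals exceeds the corresponding threshold with probability at most $\varepsilon$. Altogether, with probability at least $1-4\varepsilon$,
$$\text{the private evaluations of }b\text{ exceed those of }a\text{ in both total gain and total novelty.}\tag{9}$$

*Step 3: hypervolume.* Consider the $2w$ independent draws formed by the listed values and the last $w$ values seen by $a$. The number of ordered pairs in $Y^k$ with coordinatewise minimum $z$ is
$$\prod_i\big(2(q-z_i)+1\big)\le2^ku(z).$$
By (1), the probability that some two of the $2w$ draws have their minimum outside $C$ is at most $(2w)^22^kc\rho/m=o(1)$.

Outside this exceptional event, the sets which the individual draws add to $C$ are pairwise disjoint. Gains then add exactly, so (9) implies $I(B)>I(A)$. The draws are also separated.

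*Step 4: coverage.* Let $x_a,x_b$ be the numbers of novel private evaluations of $a$ and $b$. When the draws are separated, $A^*\setminus B$ consists exactly of the novel private values of $a$, and likewise for $b$. Hence
$$\operatorname{Cov}(B,A)=1-\frac{x_a}{|A^*|},\qquad\operatorname{Cov}(A,B)=1-\frac{x_b}{|B^*|}.$$
On (9) we have $x_b\ge x_a+1$. Since $w=O(1/\rho)$, (2) shows that the number of novel values among all $2w$ draws is bounded in probability. It therefore suffices to prove that $|A^*|/|B^*|\to1$ in probability.

Put $n=m-w$. For $z$ to belong to $C^*$, it must be drawn while nothing strictly above it is drawn. So, for large $m$,
$$\Pr(z\in C^*)\le\frac n{|Q|}\Big(1-\frac{u(z)-1}{|Q|}\Big)^{n-1}\le\frac2R\,e^{-u(z)/(2R)}.$$
By (1), the expected number of members of $C^*$ weakly dominated by one of the $2w$ draws is at most
$$\frac{4w}{R|Q|}\sum_zu(z)e^{-u(z)/(2R)}\le4cw\rho=O(1).$$
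Thus $|A^*|$ and $|B^*|$ differ from $|C^*|$ by amounts bounded in probability.

Finally, $|C^*|\to\infty$ in probability. To see this, fix $K$ and consider the last $\lceil K/\rho\rceil$ of the draws generating $C$. By (4), with probability $1-o(1)$, those which are novel relative to the preceding part of the sample are distinct members of $C^*$. Their number is conditionally binomial. By (2), taking $K$ large makes this number exceed any prescribed bound, with probability as close to one as desired for large $m$. The ratio $|A^*|/|B^*|$ therefore tends to one.

Both comparisons are won with probability at least $1-4\varepsilon-o(1)$, and no estimate depends on $a$ or on the weights. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## 8 Concluding Summary

Under absolute metrics, NFL does not distinguish one objective from several. Under head-to-head comparison the two cases differ sharply, as Table 2 shows.

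**Table 2:** Limiting maximum proportion of all problems on which one algorithm strictly beats another, for fixed $k$, $m\to\infty$, $q^k/m\to\infty$ and $|X|\ge m^2$

| Comparison | $k=1$ | $k\ge2$ |
|---|---|---|
| Pareto outperformance | $1/2$ | $1-1/e$ |
| Hypervolume | $1/2$ | $1$ |
| Coverage | $1/2$ | $1$ |

These results are consistent with NFL. In Theorem 5, for instance, the mean hypervolumes remain equal, so the frequent gains are balanced by rare, larger losses. For benchmarking, this means that a majority of wins does not by itself show that an algorithm exploits problem structure, even when every counted win is a Pareto improvement. For the budgets covered by Theorem 1, the only well-behaved comparisons of approximation sets which are immune to free leftovers are differences of absolute scores.

The limits in Theorems 3–5 are asymptotic, and our constructions approach them very slowly. Theorem 5 also requires the companion to be able to simulate its rival, so it applies to a stochastic optimiser only once the seed is fixed and known. The largest advantages at practical budgets, and the outperformance constant in multiobjective spaces whose approximation sets stay bounded, remain to be determined.
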